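# Uniformly Optimal Quickest Detection of Unknown Autoregressive Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for a hidden disturbance in $K$-dimensional white Gaussian noise. The disturbance is the output of a linear Gaussian system, such as an autoregressive (AR) model. Its order $d$ and its parameters are unknown, and it may be stable, marginally stable or explosive. One stopping time is constructed that has average running length (ARL) at least $\gamma$ and polylogarithmic amortized cost per sample. For every system, it nearly matches the worst-case delay $D$ of any competitor that knows the system and has ARL at least $\gamma e^{\rho}$, where $\rho=O(dK^2\log^3(2KD\log\gamma))$. No constant depends on the poles or on the signal strength. The stopping time is also shown to be asymptotically optimal under Lorden's criterion at the same ARL, uniformly over all systems with $D\to\infty$ and $\rho=o(\log\gamma)$. If computation is unrestricted, $\log^3$ improves to $\log$, and a universal lower bound shows that the order $d\log D$ is necessary for scalar observations.

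**Index Terms:** Sequential change detection, hidden Markov model, unknown dynamics, oracle inequality, rational approximation.

## I. Introduction

In quickest change detection (QCD), a monitor must react quickly to a change in the law of its observations while rarely raising a false alarm. Motivated by power systems, Sun and Zou [1] studied a change that adds a hidden AR disturbance to white noise. For a known stable model, they identified the optimal delay $(1+o(1))\log\gamma/\mathcal K$, where $\mathcal K$ is the Kullback–Leibler (KL) rate. For an unknown model, they proposed a gradient ascent CuSum and bounded its false alarm rate, but obtained no delay guarantee.

A monitor seldom knows the dynamics of a fault in advance. Moreover, a limit theorem for each fixed stable model would give only a partial answer. A weak, lightly damped oscillation can stay correlated for as long as it takes to detect it, and then no law of large numbers describes the likelihood ratio. In this paper, we show that one efficient stopping time competes with the best model-based stopping time on all linear Gaussian disturbances at once.

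### A. Related Works

For independent observations, QCD with an unknown post-change law goes back to Lorden [2]. Procedures based on estimation or prediction appear in [4]–[6], and the recent method of [6] has excess delay $O((\log\log\gamma)^2)$ in regular parametric families. For dependent observations, generalized likelihood ratio (GLR) and mixture rules are analyzed in [3], [7]. Those results assume that the normalized log likelihood ratio converges, and the rules maximize or integrate over the parameters. For a hidden AR model this is a nonconvex problem. The efficient test in [8] concerns a mean shift under AR noise.

Fixed-sample detection of a deterministic signal satisfying an unknown linear recurrence is treated in [9], [10]. In particular, [10] attains the minimax detection threshold up to logarithmic factors, uniformly in the poles. There the signal has no innovations, and the benchmark is a worst-case energy level. In online prediction, the polylogarithmic regret bounds of [11] and [12] for systems with long memory assume real closed-loop eigenvalues and an angular gap in the spectrum, respectively.

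Several of our tools are borrowed. The exact transient term in the Fourier transform of a linear system is from [13], and local polynomial fitting in frequency is from [14]. Penalized fitting on dyadic partitions follows [15], [16]. The link between rational and piecewise polynomial approximation is classical [17], as is the thinning of window lengths [18].

### B. Contributions and Major Challenges

We prove three results.

1. Not knowing an order-$d$ model can cost a factor $D^{cd}$ in ARL at delay $D$ (Theorem 1).
2. A statistic computable in nearly linear time dominates, on every sample path and up to a small penalty, the exact likelihood ratio of every linear system (Theorem 2).
3. The resulting stopping time satisfies finite-sample oracle inequalities and is uniformly asymptotically optimal (Theorems 3 and 4).

The first difficulty is that the parameter set is noncompact and the likelihood is nonconvex. We bound the likelihood by one with independent Fourier coefficients whose natural parameters are rational in the frequency. Wherever their poles lie, these functions are nearly polynomial on $O(d\log n)$ dyadic bands, where $n$ is the window length. Each band can be fitted by concave maximization.

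The second difficulty is that the optimal delay has no common formula across stable and unstable models. We therefore compare delay distributions directly, and replace the law of large numbers by a monotonicity property of the KL information together with Gaussian anti-concentration.

### C. Paper Organization

Section II formulates the problem, and Section III gives the lower bound. Section IV constructs the stopping time, and Section V proves its optimality. Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We observe $y_t\in\mathbb R^K$ for $t\ge1$. Before the change point $t_0$, $y_t=\nu_t$. For $t\ge t_0$,
$$
y_t=Us_t+\nu_t,\qquad s_{t+1}=As_t+R^{1/2}\omega_t,\qquad s_{t_0}=s\in\mathbb R^d. \tag{1}
$$
All $\nu_t$ and $\omega_t$ are independent standard Gaussian vectors. A *model of order $d$* is any triple $\theta=(A,R,U)$ of real matrices with $R\succeq0$. Its transfer function is $H(z)=U(zI-A)^{-1}R^{1/2}$. The $q$-th order AR model of [1] is a special case with $d=qK$.

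Write $\mathbb P^{\theta,s}_{t_0}$ for the law of the observations, and $\mathbb P_\infty$ for their law when no change occurs. For a stopping time $\tau$, let $\mathrm{ARL}(\tau)=\mathbb E_\infty[\tau]$. Lorden's worst-case average detection delay (WADD) is
$$
\mathrm{WADD}_{\theta,s}(\tau)=\sup_{t_0\ge1}\operatorname{esssup}\,\mathbb E^{\theta,s}_{t_0}\big[(\tau-t_0)^+\mid y_1,\dots,y_{t_0-1}\big].
$$
Our upper bounds hold for $\mathrm{WADD}_\theta=\sup_s\mathrm{WADD}_{\theta,s}$, and hence for any independent random initial state. The benchmark knows $\theta$ and only has to perform well when the disturbance starts from rest:
$$
D^*_\theta(\gamma)=\inf_{\tau:\,\mathrm{ARL}(\tau)\ge\gamma}\mathrm{WADD}_{\theta,0}(\tau).
$$

A window of $n$ samples starting from state $s$ has the form $y=Os+G\omega+\nu$, where $O$ and $G$ depend on $\theta$ and $n$. Its likelihood ratio against pure noise is given by
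$$
\log L_n^{\theta,s}(y)=\tfrac12|y|^2-\tfrac12\min_\omega\big\{|y-Os-G\omega|^2+|\omega|^2\big\}-\tfrac12\log\det(I+GG^\top). \tag{2}
$$
Throughout, $\gamma\ge3$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## III. Universal Lower Bound on WADD

### A. Information Function

Fix $\theta$. Under $\mathbb P_1^{\theta,0}$, define
$$
W_n=\log L_n^{\theta,0}(y_1,\dots,y_n),\qquad \mathcal I(n)=\mathbb E[W_n],\qquad q_n(v)=\mathbb P(W_n<v).
$$
If $\sigma_i$ are the eigenvalues of $\Sigma_n=GG^\top$ and $\xi_i$ are independent standard Gaussians, then
$$
W_n\overset{d}{=}\tfrac12\sum_i\big(\sigma_i\xi_i^2-\log(1+\sigma_i)\big). \tag{3}
$$

**Lemma 1.** *The following hold for every $\theta$.*

1. *Both $\mathcal I(n)/n$ and $\operatorname{Var}W_n$ are nondecreasing in $n$.*
2. *Under any $\mathbb P^{\theta,s}_{t_0}$, let $y$ be a window of length $n$ starting at or after $t_0$. Given all earlier observations, the probability that $\log L_n^{\theta,0}(y)<v$ is at most $q_n(v)$.*
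3. *If $\mathcal I(n)\ge1$, some stopping time has $\mathrm{ARL}\ge e^{\mathcal I(n)/2}$ and $\mathrm{WADD}_\theta\le146n$.*

*Proof.* See Appendix A. ∎

The next lemma is a finite-sample form of Lai's change of measure argument [3].

**Lemma 2.** *Let $\mathrm{ARL}(\tau')\ge\gamma'$ and let $m\ge1$ be an integer. There is a $t_0$ with $\mathbb P_\infty(\tau'\ge t_0)>0$ and*
$$
\mathbb P_\infty(\tau'<t_0+m\mid\tau'\ge t_0)\le m/\gamma'. \tag{4}
$$
*If also $\mathrm{WADD}_{\theta,0}(\tau')\le D$, there is a nonincreasing sequence $\delta_n\ge0$ with $\sum_{n\ge1}\delta_n\le D$ such that, for all $v$,*
$$
q_{n'}(v)\le\delta_n+me^v/\gamma',\qquad 1\le n\le n'\le m. \tag{5}
$$

*Proof.* Inequality (4) is trivial if $m\ge\gamma'$. Otherwise, its failure for all $t_0$ would give $\mathbb P_\infty(\tau'>jm)<(1-m/\gamma')^j$ for all $j\ge1$, and so $\mathrm{ARL}(\tau')<\gamma'$.

Let $\delta_n=\mathbb P^{\theta,0}_{t_0}(\tau'\ge t_0+n\mid\tau'\ge t_0)$. These numbers sum to at most $D$. Split the event $\{\tau'<t_0+n\}$ according to whether the log likelihood ratio of the first $n'$ post-change samples is at least $v$. Changing measure where it is less than $v$ gives $1-\delta_n\le1-q_{n'}(v)+me^v/\gamma'$. ∎

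### B. Universal Lower Bound on WADD

**Theorem 1.** *For each $F\ge1$ there are $C_F,c_F>0$ with the following property. For every even $d$ and every $D\ge(C_Fd)^{10}$, there is a finite family $\Theta$ of stable models of order $d$, with $K=1$, such that:*

1. *for each $\theta\in\Theta$, some stopping time has $\mathrm{ARL}\ge D^{c_Fd}$ and $\mathrm{WADD}_\theta\le D$;*
2. *every stopping time with $\mathrm{ARL}\ge C_FD$ has $\max_{\theta\in\Theta}\mathrm{WADD}_{\theta,0}\ge FD$.*

*Proof.* See Appendix B. The models are sums of $d/2$ lightly damped oscillations. ∎

Thus, when $C_FD\le\gamma\le D^{c_Fd}$, no stopping time comes within a factor less than $F$ of $D^*_\theta(\gamma)$ on the whole family.

## IV. Data-Driven Stopping Time

### A. Frequency-Domain Bound on the Likelihood Ratio

Consider a window $y=(y_0,\dots,y_{n-1})$ of even length $n=2N$, and set
$$
b=b_n=\log(2\gamma n^2),\qquad B=B_n=2nK+4b.
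$$
Then $B\ge16$, $n\le B/2$ and $K\le B/4$. For $1\le k\le N$, let
$$
z_k=e^{i\pi(2k-1)/n},\qquad Y_k=n^{-1/2}\sum_{t=0}^{n-1}y_tz_k^{-t}.
$$
The map $y\mapsto(\sqrt2\,Y_k)_{k\le N}$ is a real-linear isometry onto $\mathbb C^{NK}$. Under $\mathbb P_\infty$, the $Y_k$ are independent $\mathcal{CN}(0,I)$ vectors.

For Hermitian $\Lambda\succ0$ and $\eta\in\mathbb C^K$, define
$$
\ell(Y;\Lambda,\eta)=\log\det\Lambda+|Y|^2-Y^*\Lambda Y+2\operatorname{Re}(\eta^*Y)-\eta^*\Lambda^{-1}\eta .
$$
This is the log likelihood ratio of $\mathcal{CN}(\Lambda^{-1}\eta,\Lambda^{-1})$ against $\mathcal{CN}(0,I)$, and it is concave in $(\Lambda,\eta)$.

A *table* is a sequence $(\Lambda_k,\eta_k)_{k\le N}$ of such pairs. Its *score* is $\sum_k\ell(Y_k;\Lambda_k,\eta_k)$. Every deterministic table satisfies
$$
\mathbb E_\infty[e^{\text{score}}]=1. \tag{6}
$$
Pairs $(\Lambda,\eta)$ are measured in the Euclidean norm of their entries.

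**Lemma 3.** *Let $\theta$ have order $d$, and suppose that no $z_k$ is an eigenvalue of $A$. Let $|y|^2<B$ and $\log L_n^{\theta,s}(y)\ge0$. Then some table has score at least $\log L_n^{\theta,s}(y)$ and has the following form.*

- *On a set $S$ of at most $d$ indices, its entries are $(I,Y_k)$.*
- *Outside $S$, its entries are $P(z_k)/Q(z_k)$, where $P$ is a pair-valued polynomial and $Q$ is a scalar polynomial, both of degree at most $2d$.*

*Moreover, $Q(z_k)\ne0$ and $0<\|P(z_k)/Q(z_k)\|\le\frac32\sqrt B$ for all $k$.*

*Proof.* See Appendix C. ∎

### B. The Algorithm

Bisect $\{1,\dots,N\}$ recursively, as evenly as possible, down to singletons. For a node $J$ of the resulting tree, let $z_J$ be its first grid point and let $h_J=\pi|J|/N$. For $k\in J$, put $w_k=(z_k-z_J)/h_J$, so that $|w_k|\le1$.

With $r=\lceil2\log_2B\rceil$, consider entries on $J$ of the form
$$
\Lambda_k=\operatorname{Herm}\Big(\sum_{j=0}^rM_jw_k^j\Big),\qquad\eta_k=\sum_{j=0}^r\mu_jw_k^j. \tag{7}
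$$
Here $M_j\in\mathbb C^{K\times K}$, $\mu_j\in\mathbb C^K$, and Herm denotes the Hermitian part. There are $p=2K(K+1)(r+1)$ real coefficients. Call them *feasible* if they all lie in $[-B,B]$ and $\Lambda_k\succeq I/B$ for all $k\in J$. Define
$$
V_J=\max_{\text{feasible}}\sum_{k\in J}\ell(Y_k;\Lambda_k,\eta_k),\qquad
Z^{\rm tree}=\max_{\mathcal P}\sum_{J\in\mathcal P}(V_J-5p\log B), \tag{8}
$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,N\}$ into nodes.

Each $V_J$ is a concave maximization, which we solve from below to accuracy $1/n$. This lowers $Z^{\rm tree}$ by less than one. The best partition is found in one upward pass, in which each node keeps the larger of its own penalized value and the sum of its children's values.

For comparison, we also define a penalized GLR statistic, with no claim of efficiency:
$$
Z^{\rm GLR}=\sup_{d\ge1}\ \sup_{\theta\text{ of order }d,\ s}\big\{\log L_n^{\theta,s}(y)-C_0dK^2\log B\big\}.
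$$
Here $C_0$ is a sufficiently large absolute constant.

Fix a resolution $\varepsilon\in\{0,\frac12,\frac14,\frac18,\dots\}$. For $2^j<n\le2^{j+1}$, let $g_n=\max\{1,\varepsilon2^j\}$. The window $(y_{k+1},\dots,y_{k+n})$ is *admissible* if $n$ is even and $g_n$ divides both $k$ and $n$.

**Definition.** The stopping time $\tau_{\rm tree}$ is the first time at which an admissible window ends that satisfies
$$
|y|^2\ge B_n\qquad\text{or}\qquad Z^{\rm tree}\ge b_n+3.
$$
The stopping time $\tau_{\rm GLR}$ is defined in the same way from $Z^{\rm GLR}$.

Both depend only on $\gamma$, $K$ and $\varepsilon$. From now on, $(\tau,a)$ denotes either $(\tau_{\rm tree},3)$ or $(\tau_{\rm GLR},1)$.

**Theorem 2.**

1. *$\mathrm{ARL}(\tau)\ge\gamma$.*
2. *Suppose that an admissible window $y$ of length $n$ satisfies*
$$
\log L_n^{\theta,s}(y)\ge\log\gamma+C_1dK^2\log^aB_n
$$
*for some $d$, some $\theta$ of order $d$ and some $s$. Then $\tau$ has stopped by the end of that window. Here $C_1$ is an absolute constant.*
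3. *For $\varepsilon>0$, running $\tau_{\rm tree}$ up to time $t$ takes $t\,\varepsilon^{-2}\operatorname{poly}(K,\log t,\log\log\gamma)$ real arithmetic operations and evaluations of elementary functions.*

*Proof.* See Appendix D. ∎

## V. Uniform Asymptotic Optimality

The next lemma shows that, for every model, a small relative increase in the threshold is offset by a small relative increase in the sample size.

**Lemma 4.** *Let $v>0$, $0<u\le1/4$ and $n'\ge(1+4u)n$. Then*
$$
q_{n'}\big((1+u^4)v\big)\le\max\{q_n(v),q_{n'}(v)\}+Cu.
$$

*Proof.* The Carbery–Wright inequality [20] states that a nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P\big(|f|\le x(\mathbb Ef^2)^{1/2}\big)\le C\sqrt x$.

Suppose first that $\operatorname{Var}W_{n'}\ge u^4v^2$. Applying the inequality to $W_{n'}-v$ gives $\mathbb P(|W_{n'}-v|\le u^4v)\le Cu$, and the claim follows.

Otherwise, by Lemma 1, both $W_n$ and $W_{n'}$ have variance below $u^4v^2$. If $\mathcal I(n)\le(1-u)v$, Chebyshev's inequality gives $q_n(v)\ge1-u^2$, which suffices. If $\mathcal I(n)>(1-u)v$, Lemma 1 gives
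$$
\mathcal I(n')\ge(1+4u)(1-u)v\ge(1+2u)v .
$$
Chebyshev's inequality then gives $q_{n'}((1+u^4)v)\le u^2$. ∎

**Theorem 3.** *Let $\theta$ be any model of order $d$, let $D\ge1$, and put*
$$
\rho=C_2\,dK^2\log^a(2KD\log\gamma),
$$
*where $C_2$ is a sufficiently large absolute constant. Let $\tau'$ be any stopping time with $\mathrm{WADD}_{\theta,0}(\tau')\le D$.*

1. *If $\mathrm{ARL}(\tau')\ge\gamma e^\rho$, then*
$$
\mathrm{WADD}_\theta(\tau)\le(1+2\varepsilon)(D+3)+1 .
$$
2. *If $\mathrm{ARL}(\tau')\ge\gamma$ and $\rho\le c\log\gamma$, then*
$$
\mathrm{WADD}_\theta(\tau)\le\Big(1+2\varepsilon+C\big(\rho/\log\gamma\big)^{1/5}\Big)D+C .
$$

*Proof.* See Appendix E. ∎

**Theorem 4.** *Let $\gamma\to\infty$ and $\varepsilon\to0$. Let $\theta$, $d$ and $K$ vary with $\gamma$ in any way such that*
$$
D^*_\theta(\gamma)\to\infty\qquad\text{and}\qquad dK^2\log^a\big(2KD_\theta^*(\gamma)\log\gamma\big)=o(\log\gamma).
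$$
*Then $\mathrm{WADD}_\theta(\tau)/D^*_\theta(\gamma)\to1$. In particular, $\tau_{\rm tree}$ is asymptotically optimal for every fixed model with $H\not\equiv0$, whether stable or not.*

*Proof.* The ratio is at least one by Theorem 2. Its upper limit is at most one by part 2 of Theorem 3 with $D=D_\theta^*(\gamma)+1$.

For a fixed model with $H\not\equiv0$, some $\mathcal I(n)$ is positive. Parts 1 and 3 of Lemma 1 then give $D^*_\theta(\gamma)=O(\log\gamma)$. Next, apply (5) with $n=n'=m$ fixed and $v=\frac12\log\gamma$. It gives $\delta_m\to1$ uniformly over the competitors, so $\liminf D_\theta^*(\gamma)\ge m$ for every $m$. Both conditions therefore hold. ∎

**Remark 1.** If $A$ is stable, the $\sigma_i$ are bounded and $\operatorname{Var}W_n=O(n)$. Hence $W_n/n$ converges in probability to the KL rate $\mathcal K=\lim\mathcal I(n)/n$. Testing consecutive blocks as in Appendix A, with threshold $\log\gamma$, gives $D_\theta^*(\gamma)\le(1+o(1))\log\gamma/\mathcal K$. So $\tau_{\rm tree}$ attains the model-based lower bound of [1] without knowing the coefficients, the innovation covariance, the order or the initial law.

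**Remark 2.** Take $K=1$, $d$ larger than a constant, and $D\ge(Cd)^{10}$. Theorem 1 with $F=10$ and $\gamma=C_FD$ shows that no stopping time satisfies part 1 of Theorem 3 with $\rho=cd\log D$. At this $\gamma$, $\tau_{\rm GLR}$ satisfies it with $\rho=Cd\log D$. The worst-case price of unknown dynamics therefore has exact order $d\log D$.

**Remark 3.** The proof of Theorem 3 uses only windows shorter than $256D^2$. A monitor that stores only the last $w$ samples keeps the same guarantees for all $D\le\sqrt w/16$.

## VI. Conclusion

One stopping time, with polylogarithmic amortized cost per sample, is asymptotically optimal for all linear Gaussian disturbances. The guarantee is uniform in their poles and strength, and it needs no stability condition. Our constants are large, and we make no claim about numerical performance at moderate $\gamma$. It remains open whether an efficient rule can avoid the two extra logarithmic factors, and what the best dependence on $K$ is.

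## Appendix A: Proof of Lemma 1

**Part 1.** By (3), $\operatorname{Var}W_n=\frac12\|\Sigma_n\|_F^2$. This is nondecreasing because $\Sigma_n$ is a principal submatrix of $\Sigma_{n+1}$.

Let $\mathcal I(j,n)$ be the KL divergence of $(y_{j+1},\dots,y_n)$ from pure noise, and let $\Delta=\mathcal I(n+1)-\mathcal I(n)$. By the chain rule, $\mathcal I(j,n+1)-\mathcal I(j,n)$ is the expected divergence from $\mathcal N(0,I)$ of the law of $y_{n+1}$ given $y_{j+1},\dots,y_n$. By convexity, conditioning on more samples can only increase this quantity. It is therefore at most $\Delta$.

Shifting a block one step later adds the contribution of one more innovation, so its signal covariance increases in the positive semidefinite order. Since $\Sigma\mapsto\operatorname{tr}\Sigma-\log\det(I+\Sigma)$ is increasing, $\mathcal I(j,n)\le\mathcal I(j+1,n+1)$. Hence
$$
\mathcal I(j,n+1)\le\Delta+\mathcal I(j+1,n+1),\qquad0\le j\le n.
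$$
Summing over $j$ gives $\mathcal I(n+1)\le(n+1)\Delta$. This is equivalent to $\mathcal I(n)/n\le\mathcal I(n+1)/(n+1)$.

**Part 2.** The set $\{y:\log L_n^{\theta,0}(y)<v\}$ is symmetric and convex, because $I-(I+\Sigma_n)^{-1}\succeq0$. Given the past and the state at the start of the window, $y$ is a translate of $\mathcal N(0,I+\Sigma_n)$. By Anderson's inequality [19], translating a centered Gaussian vector cannot increase the probability of a symmetric convex set.

**Part 3.** We have $\sigma-\log(1+\sigma)\ge\frac14\min\{\sigma,\sigma^2\}$ for $\sigma\ge0$. With $\mathcal I=\mathcal I(n)\ge1$, this yields $\operatorname{Var}W_n\le4\mathcal I+32\mathcal I^2\le36\mathcal I^2$. Cantelli's inequality gives $q_n(\mathcal I/2)\le144/145$.

Test consecutive disjoint blocks of length $n$, and stop at the first block with $\log L_n^{\theta,0}\ge\mathcal I/2$. Under $\mathbb P_\infty$, each block triggers with probability at most $e^{-\mathcal I/2}$, which gives the ARL bound. By part 2, the expected number of complete post-change blocks needed is at most $145$. Fewer than $n$ post-change samples precede the first such block. ∎

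## Appendix B: Proof of Theorem 1

**Step 1: The family.** Put
$$
n=\lceil2FD\rceil,\qquad M=\lfloor D^{1/5}\rfloor,\qquad\lambda=c_1\log M,\qquad\beta=\lambda/n,\qquad v=c_2\beta,
$$
where $c_1,c_2\le1$ are small absolute constants. For $C_F$ large, $M\ge d^2$ and $\lambda$ is as large as we wish.

Take $dM/2$ frequencies in $(\pi/4,3\pi/4]$ with spacing $\Delta=\pi/(dM)$, and note that $\beta/\Delta\le1/M$. Divide them into $d/2$ groups of size $M$. A model in $\Theta$ selects one frequency from each group and adds the corresponding independent oscillations.

The oscillation at frequency $\phi$ is the first coordinate of a planar state. Its transition matrix is $e^{-\beta}$ times the rotation by $\phi$, and its innovation covariance is $v(1-e^{-2\beta})I$. Started from rest, its covariance for $0\le t,t'<n$ is
$$
\Sigma_\phi(t,t')=\big(1-e^{-2\beta\min(t,t')}\big)T_\phi(t,t'),\qquad T_\phi(t,t')=ve^{-\beta|t-t'|}\cos\big(\phi(t-t')\big).
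$$
Here $T_\phi$ is the stationary covariance, so $\Sigma_\phi\preceq T_\phi$.

Write $\langle\psi\rangle$ for the distance from $\psi$ to $2\pi\mathbb Z$. The spectral density of $T_\phi$ at $\psi$ is at most $Cv\sum_\pm\beta/(\beta^2+\langle\psi\pm\phi\rangle^2)$. The frequencies are $\Delta$-separated and $\Delta\ge\beta$. Hence the signal covariance of each model satisfies $\|\Sigma_\theta\|\le Cc_2\le1/2$, for $c_2$ small.

**Step 2: Known model.** Let $n_1=\lfloor D/146\rfloor$. For $C_F$ large, $n_1\beta$ is large. On a window of length $n_1$, consider the entries with $t\ge1/\beta$ and $0\le t'-t\le1/\beta$. Each has square at least $cv^2\cos^2(\phi(t'-t))$.

For two consecutive lags, the squared cosines sum to at least $1-|\cos\phi|\ge1/4$. Therefore $\operatorname{tr}\Sigma_\phi^2\ge cn_1\beta$ on this window. Since $\|\Sigma_\theta\|\le1/2$, and products of two positive semidefinite matrices have nonnegative trace,
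$$
\mathcal I(n_1)\ge\tfrac18\operatorname{tr}\Sigma_\theta^2\ge cdn_1\beta\ge2c_Fd\log D .
$$
For $C_F$ large this is at least one, and part 3 of Lemma 1 proves the first claim.

**Step 3: Unknown model.** On a window of length $n$,
$$
\operatorname{tr}(\Sigma_\phi\Sigma_{\phi'})\le\operatorname{tr}(T_\phi T_{\phi'})=\tfrac12nv^2\big(f(\phi-\phi')+f(\phi+\phi')\big),
$$
where $f(\psi)=\sum_{j\in\mathbb Z}\alpha_{|j|}\cos(j\psi)$ and $\alpha_j=(1-j/n)^+e^{-2\beta j}$.

Clearly $f\le C/\beta$. The sequence $\alpha_j$ is convex, and $\alpha_0-\alpha_1\le3\beta$. Two summations by parts therefore give $f(\psi)\le3\beta/\sin^2(\psi/2)$. So the trace above is at most $C\lambda$ if $\phi=\phi'$, and at most $C\lambda/M^2$ otherwise.

Let $\theta,\theta'$ be independent and uniform on $\Theta$, and let $X$ count their shared frequencies. Then $X$ is binomial with parameters $d/2$ and $1/M$. For $c_1$ small and $C_F$ large,
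$$
\operatorname{tr}(\Sigma_\theta\Sigma_{\theta'})\le C\lambda X+C\lambda d^2/M^2\le\tfrac12X\log M+1 .
$$
Let $\bar L$ be the average of $L_n^{\theta,0}$ over $\Theta$. The eigenvalues of $\Sigma_\theta\Sigma_{\theta'}$ lie in $[0,1/4]$, so a Gaussian integral gives
$$
\mathbb E_\infty[\bar L^2]=\mathbb E\det(I-\Sigma_\theta\Sigma_{\theta'})^{-1/2}\le\mathbb E\,e^{\operatorname{tr}(\Sigma_\theta\Sigma_{\theta'})}\le e\,(1+M^{-1/2})^{d/2}\le e^2 .
$$

Now let $\mathrm{ARL}(\tau')\ge4e^2n$, and choose $t_0$ from (4) with $m=n$. By the Cauchy–Schwarz inequality, the average over $\Theta$ of $\mathbb P_{t_0}^{\theta,0}(\tau'<t_0+n\mid\tau'\ge t_0)$ is at most $1/2$. Hence some $\theta$ has $\mathrm{WADD}_{\theta,0}(\tau')\ge n/2\ge FD$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: Quadratic term.** Run the state recursion from $s_0=s$ with inputs $\omega_0,\dots,\omega_{n-1}$. Let $X_k$ and $\Omega_k$ be the transforms of $(Us_t)$ and $(\omega_t)$. Multiply the recursion by $z_k^{-t}$, sum over $t$, and use $z_k^n=-1$. This gives
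$$
X_k=H(z_k)\Omega_k+m_k,\qquad m_k=z_kU(z_kI-A)^{-1}\xi,\qquad\xi=\frac{s_0+s_n}{\sqrt n}. \tag{9}
$$
Take $\omega$ to be the minimizer in (2), which fixes $\xi$. Put
$$
\Lambda_k=\big(I+H(z_k)H(z_k)^*\big)^{-1},\qquad\eta_k=\Lambda_km_k .
$$
Half of the minimum in (2) equals
$$
\sum_k\big(|Y_k-m_k-H(z_k)\Omega_k|^2+|\Omega_k|^2\big)\ \ge\ \sum_k(Y_k-m_k)^*\Lambda_k(Y_k-m_k). \tag{10}
$$

**Step 2: Determinant.** Let $\tilde G$ be the real-linear map that multiplies each $\Omega_k$ by $H(z_k)$. Its nonzero singular values are those of the matrices $H(z_k)$, each repeated twice.

By (9) with $s=0$, the vector $(G-\tilde G)\omega$ depends on $\omega$ only through $s_n$. So $G-\tilde G$ has rank at most $d$. By Weyl's inequality, the $(j+d)$-th largest singular value of $\tilde G$ is at most the $j$-th largest singular value of $G$.

Choose a set $S$ of at most $d$ indices whose blocks contain the $d$ largest singular values of $\tilde G$. Then
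$$
-2\sum_{k\notin S}\log\det\Lambda_k\le\log\det(I+GG^\top).
$$
Combining this with (2) and (10),
$$
\log L_n^{\theta,s}(y)\le\sum_{k\notin S}\ell(Y_k;\Lambda_k,\eta_k)+\sum_{k\in S}|Y_k|^2 .
$$
Since $|Y_k|^2=\ell(Y_k;I,Y_k)$, the right side is the score of a table.

**Step 3: Size of the entries.** Because $\log L_n^{\theta,s}(y)\ge0$, the right side of (10) is at most $|y|^2/2<B/2$. Since $\Lambda_k\preceq I$,
$$
|\eta_k|\le|Y_k|+|\Lambda_k^{1/2}(Y_k-m_k)|\le\sqrt{2B}.
$$
Thus $0<\|(\Lambda_k,\eta_k)\|^2\le K+2B\le9B/4$ for every $k$.

**Step 4: Rationality.** For $Y\in\mathbb C^K$, consider the system
$$
\begin{pmatrix}zI-A&-R\\ zU^\top U&I-zA^\top\end{pmatrix}\begin{pmatrix}x\\x'\end{pmatrix}=\begin{pmatrix}z\xi\\ zU^\top Y\end{pmatrix}.
$$
Let $Q(z)$ be its determinant, and put $e=Y-Ux$. At $z=z_k$, the second row gives $x'=(\bar z_kI-A^\top)^{-1}U^\top e$. The first row then gives $Ux=H(z_k)H(z_k)^*e+m_k$. Hence $e=\Lambda_kY-\eta_k$.

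When $Y=0$ and $\xi=0$, the same computation forces $e=0$, then $x'=0$, and then $x=0$. So $Q(z_k)\ne0$.

The system has size $2d$, and all its entries are affine in $z$. By Cramer's rule, $Q(z)$ and $Q(z)e$ are polynomials in $z$ of degree at most $2d$. The linear and constant parts of $Q(z)e$ as a function of $Y$ give the required $P$. ∎

## Appendix D: Proof of Theorem 2

We first prove two lemmas.

**Lemma 5.** *Let $|y|^2<B$ and let $(\Lambda_k,\eta_k)$ be a table. Suppose that each $\tilde\Lambda_k$ is Hermitian, $\|\tilde\Lambda_k-\Lambda_k\|_{\rm op}\le1/B$ and $|\tilde\eta_k-\eta_k|\le1/B$. Then $(\tilde\Lambda_k+2I/B,\ \tilde\eta_k)$ is a table whose score is at most $3$ below the original score.*

*Proof.* Let $\Lambda'=\tilde\Lambda+2I/B$, so that $I/B\preceq\Lambda'-\Lambda\preceq3I/B$. The log determinant increases. The function $\eta^*\Lambda^{-1}\eta$ is convex and homogeneous of degree one, and hence subadditive. This gives $\tilde\eta^*\Lambda'^{-1}\tilde\eta\le\eta^*\Lambda^{-1}\eta+1/B$.

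The loss at index $k$ is therefore at most $(3|Y_k|^2+2|Y_k|+1)/B\le(4|Y_k|^2+2)/B$. These losses sum to at most $(2B+n)/B\le3$. ∎

**Lemma 6.** *For the table in Lemma 3, there is a partition into at most $Cd\log B$ nodes with the following property. On each node, the table is within $1/B$ of a polynomial in $w_k$ of degree at most $r$ whose coefficients have norm at most $3\sqrt B$.*

*Proof.* **Step 1: A scalar majorant.** By the Fejér–Riesz theorem, there is a scalar polynomial $f$ of degree at most $2d$, with no zeros in the open unit disc, such that $|f|=\|P\|$ on the unit circle. The singularities of $P/f$ on the circle are removable. The maximum principle therefore gives $\|P\|\le|f|$ in the disc.

Let $f^\sharp(z)=z^{2d}\overline{f(1/\bar z)}$. Applying the same argument to the reversal of $P$ gives $\|P\|\le|f^\sharp|$ outside the disc. On the circle, $|f^\sharp|=|f|=\|P\|$.

**Step 2: The partition.** Let $\mathcal Z$ be the multiset consisting of the zeros of $Q$, $f$ and $f^\sharp$, together with the points $z_k$ for $k\in S$. Then $|\mathcal Z|\le7d$. Call a node $J$ *good* if
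$$
\sum_{\zeta\in\mathcal Z}\frac{h_J}{|z_J-\zeta|}\le\frac14 .
$$
Starting at the root, split every node that is neither good nor a singleton. The resulting leaves form the partition.

On a singleton, use a constant polynomial. A good node $J$ contains no index of $S$. For $|z-z_J|\le2h_J$, factoring the three scalar polynomials gives
$$
\Big\|\frac{P(z)}{Q(z)}\Big\|\le\Big\|\frac{P(z_J)}{Q(z_J)}\Big\|\prod_{\zeta\in\mathcal Z}\Big(1-\frac{2h_J}{|z_J-\zeta|}\Big)^{-1}\le3\sqrt B .
$$
By Cauchy's estimate, the $j$-th Taylor coefficient in $w=(z-z_J)/h_J$ has norm at most $3\sqrt B\,2^{-j}$. Truncation at degree $r$ has error at most $3\sqrt B\,2^{-r}\le1/B$ on $|w|\le1$.

**Step 3: Counting leaves.** Every leaf $J$ other than the root has a parent $J'$ that is not good. So
$$
\sum_{\zeta\in\mathcal Z}\min\Big\{1,\frac{h_{J'}}{|z_{J'}-\zeta|}\Big\}>\frac14 .
$$
It suffices to show that, for each fixed $\zeta$, the summand totals $O(\log n)$ over all leaves.

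Nodes at the same depth are disjoint and differ in size by at most one. Hence only $O(1)$ parents at each depth satisfy $|z_{J'}-\zeta|\le2h_{J'}$. Their leaf children contribute $O(\log n)$ in total.

For any other leaf $J$ and any $k\in J$, we have $|z_k-\zeta|+1/N\le2|z_{J'}-\zeta|$. Also $h_{J'}\le3\pi|J|/N$. Therefore
$$
\frac{h_{J'}}{|z_{J'}-\zeta|}\le\sum_{k\in J}\frac{6\pi}{1+N|z_k-\zeta|}.
$$
The leaves are disjoint, and only $O(1+x)$ grid points lie within distance $x/N$ of $\zeta$. So these terms also total $O(\log n)$. ∎

**Proof of part 1.** We first show that both statistics satisfy
$$
\mathbb E_\infty\big[e^Z\mathbf 1\{|y|^2<B\}\big]\le e^3. \tag{11}
$$

For $Z^{\rm tree}$, round the optimal coefficients toward zero, to multiples of $B^{-3}$. Each $\Lambda_k$ and $\eta_k$ moves by at most $\sqrt2K(r+1)B^{-3}\le1/B$, so Lemma 5 applies. Each node has at most $(2B^4+1)^p\le B^{5p}/4$ rounded coefficient vectors.

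Bound the maximum over the resulting tables by their sum, and use (6). The left side of (11) is then at most $e^3\sum_{\mathcal P}4^{-|\mathcal P|}$. This sum is at most $1/2$ by induction on the tree, since $\frac14+\frac12\cdot\frac12=\frac12$.

For $Z^{\rm GLR}$, fix $d$ and round each real coordinate of the table in Lemma 3 to a multiple of $B^{-3}$. The rounded values of $P(z_k)/Q(z_k)$ are determined by the signs of
$$
\operatorname{Re}\big(P_i(z_k)\overline{Q(z_k)}\big)-jB^{-3}|Q(z_k)|^2,\qquad|j|\le B^4,
$$
and of the corresponding expressions with imaginary parts. These are at most $B^7$ quadratic polynomials in the at most $18dK^2$ real coefficients of $P$ and $Q$.

By Warren's theorem [21], in the form that allows zero signs [22], $m$ quadratic polynomials in $l$ real variables have at most $(Cm)^l$ sign vectors. The set $S$ and its rounded entries can be chosen in at most $B^{CdK}$ ways. So at most $B^{CdK^2}$ rounded tables arise, over all $\theta$, $s$ and $y$.

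Take Hermitian parts and apply Lemma 5 and (6). Since $L_n^{\theta,s}(y)$ is continuous in $A$, the eigenvalue restriction in Lemma 3 does not affect the supremum. We obtain
$$
\mathbb E_\infty\Big[\sup_{\theta,s}L_n^{\theta,s}(y)\,\mathbf 1\{|y|^2<B\}\Big]\le1+e^3B^{CdK^2}.
$$
Multiplying by $B^{-C_0dK^2}$ and summing over $d$ proves (11) for large $C_0$.

Chernoff's bound gives $\mathbb P_\infty(|y|^2\ge B)\le2^{nK/2}e^{-B/4}\le e^{-b}$. Together with (11), a window of length $n$ triggers an alarm with probability at most $2e^{-b_n}=1/(\gamma n^2)$.

At each time, at most one window of each even length ends. Therefore $\mathbb P_\infty(\tau\le t)\le t/(2\gamma)$, and
$$
\mathrm{ARL}(\tau)\ge\sum_{t\ge0}\Big(1-\frac t{2\gamma}\Big)^+\ge\gamma .
$$

**Proof of part 2.** We may assume $|y|^2<B$. For $\tau_{\rm GLR}$, the claim follows from the definition, because $b\le\log\gamma+2\log B$.

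For $\tau_{\rm tree}$, take the polynomials of Lemma 6 and add $2I/B$ to $M_0$ on each node. The coefficients are feasible, since $3\sqrt B+2/B\le B$ and the resulting matrices dominate $I/B$. Lemmas 3, 5 and 6 give
$$
Z^{\rm tree}\ge\log L_n^{\theta,s}(y)-3-(Cd\log B)(5p\log B).
$$
By continuity, this also holds when some $z_k$ is an eigenvalue of $A$. Since $p\le CK^2\log B$, the claim follows for large $C_1$, with room for the optimization error.

**Proof of part 3.** The statistic is needed only when $|y|^2<B$. The feasible set of a node lies in a ball of radius $B\sqrt p$. It contains the ball of radius $1/(2B)$ around the point with $M_0=I$ and all other coefficients zero. On the feasible set, the objective is bounded in absolute value by $B^{C}$.

The ellipsoid method therefore reaches accuracy $1/n$ in $O(p^2\log B)$ iterations [23, Theorem 2.4]. Each iteration needs a gradient or a separating hyperplane, at cost $|J|\operatorname{poly}(K,\log B)$. The node sizes sum to $O(n\log n)$. Including the fast Fourier transform, one window costs $n\operatorname{poly}(K,\log B)$.

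At scale $2^j<n\le2^{j+1}$ there are at most $1/\varepsilon$ admissible lengths. For each length, at most $t/(\varepsilon2^j)$ windows end by time $t$. Summing over the $O(\log t)$ scales completes the proof. ∎

## Appendix E: Proof of Theorem 3

Let $n_0$ be the power of two in $[8D,16D)$, and put
$$
m=n_0^2,\qquad v=\log\gamma+C_1dK^2\log^aB_m .
$$
For $C_2$ large,
$$
v+2\log m\le\log\gamma+\rho. \tag{12}
$$
Fix a change point $t_0$, an initial state and a pre-change history. Let $\mathbb P$ be the resulting conditional law, and let $X=(\tau-t_0)^+$.

**Step 1: Two tail bounds.** By part 2 of Theorem 2, $\tau$ stops by the end of any admissible window of length at most $m$ on which $\log L^{\theta,0}\ge v$.

For $1\le n\le m$, let $n^+$ be the smallest admissible length that is at least $n$. Then $n^+\le m$ and $n^++g_{n^+}-1\le(1+2\varepsilon)n+1$. An admissible window of length $n^+$ starts within $g_{n^+}-1$ steps after $t_0$. By part 2 of Lemma 1,
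$$
\mathbb P\big(X\ge(1+2\varepsilon)n+1\big)\le q_{n^+}(v). \tag{13}
$$

The consecutive blocks $(y_{jn_0+1},\dots,y_{(j+1)n_0})$ are all admissible. If $q_{n_0}(v)\le1/2$, applying the same lemma successively to the post-change blocks gives
$$
\mathbb P(X\ge n)\le2^{2-n/n_0}\qquad\text{for all }n. \tag{14}
$$
Since $n_0\ge8$, the right side of (14) sums to at most $1$ over $n>m$, and to at most $3$ over $n>m/2$.

Let $\delta_n$ be the sequence that Lemma 2 provides for $\tau'$ and $m$. It is nonincreasing, so $\delta_n\le D/n$.

**Step 2: Proof of part 1.** By (5) and (12), $q_{n^+}(v)\le\delta_n+1/m$ for $n\le m$. In particular, $q_{n_0}(v)\le1/2$, so (14) holds.

Let $X'=(X-1)/(1+2\varepsilon)$. Using (13) for $n\le m$ and (14) for $n>m$,
$$
\mathbb E[X']\le1+\sum_{n\ge1}\mathbb P(X'\ge n)\le1+\sum_{n\le m}\Big(\delta_n+\frac1m\Big)+1\le D+3 .
$$

**Step 3: Proof of part 2.** Put $v_0=\log\gamma-2\log m$ and $u=(2\rho/\log\gamma)^{1/4}$. For $c$ small, we have $u\le1/4$ and $v_0\ge\frac12\log\gamma$. By (12),
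$$
v\le v_0+\rho\le(1+u^4)v_0 .
$$
By (5), $q_{n'}(v_0)\le\delta_n+1/m$ whenever $n\le n'\le m$. Lemma 4 therefore gives
$$
q_{n'}(v)\le\delta_n+\frac1m+Cu\qquad\text{whenever }(1+4u)n\le n'\le m. \tag{15}
$$
Taking $n=n_0/2$ and $n'=n_0$ shows that $q_{n_0}(v)\le\frac14+\frac1{64}+Cu\le\frac12$ for $c$ small. So (14) holds.

Let $X'=(X-3)/((1+2\varepsilon)(1+4u))$. For $n\le m/2$, apply (13) at $\lceil(1+4u)n\rceil$ and combine it with (14) and (15). This gives
$$
\mathbb P(X'\ge n)\le\delta_n+\frac1m+\min\big\{Cu,\ 2^{2-n/n_0}\big\}.
$$
The minima sum over $n$ to at most $Cn_0u\log(1/u)$. Using (14) for $n>m/2$, we obtain
$$
\mathbb E[X']\le D+C+CDu\log(1/u).
$$
Finally, $u\log(1/u)\le C(\rho/\log\gamma)^{1/5}$. All bounds are uniform in the change point, the initial state and the pre-change history, which proves the theorem. ∎
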